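# The exact rate of convergence of minimum distance from independence estimation over a Hölder ball

Claude

*Autonomous unpublished manuscript*

**Summary** Komunjer and Santos (2010) estimate non-separable models by minimizing a Cramér–von Mises distance from independence. We find the exact rate that this criterion delivers in the model $Y=h_0(X,U)$. The regressor $X\in[0,1]^d$ has a smooth positive density, and the integrating measure has a continuous positive density. The function $h_0$ lies strictly inside a Hölder ball of integer order $s>3(d+1)/2$ whose members increase in $U$. We show that: (a) without a sieve, the worst-case $L^2$ rate is exactly $n^{-s(s+1)/((2s+1)(s+d))}$, which is minimax if and only if $d=1$; (b) the lower bound persists for polynomial sieves of degree at least $n^\beta$ with $\beta>1/(2s+1)$, which include all polynomial sieves meeting the approximation condition of Komunjer and Santos; and (c) replacing the integrating measure by a suitably coarse grid restores the minimax rate up to a logarithm.

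**Keywords:** *Cramér–von Mises criterion*, *Minimax rate*, *Non-separable models*, *Sieve estimation*.

## 1. INTRODUCTION

A structural function identified by independence between observed and latent variables can be estimated by making those variables as nearly independent as possible in the sample. Komunjer and Santos (2010), hereafter KS, developed this minimum distance from independence (MDI) approach for non-separable models with an infinite dimensional parameter. In the model $Y=h_0(X,U)$, with $U$ uniform and independent of $X$, their criterion is

$$Q_n(h)=\int\Big[\frac1n\sum_{i=1}^n\big(1\{Y_i\le h(X_i,u)\}-u\big)1\{X_i\le x\}\Big]^2d\mu(x,u).\tag{1.1}$$

It requires no bandwidth and no first-stage regression. KS minimize it over a sieve, partly out of concern that minimizing over the whole parameter space could give slow rates, and they obtain an $L^2$ error of $o_p(n^{-1/4})$.

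We ask whether that concern is justified, and whether the sieves their theory allows address it. We work with $X\in[0,1]^d$ and with the parameter space of their leading example, a Hölder ball of integer order $s>3(d+1)/2$. We assume that $h_0$ stays away from the boundary of that space, that $X$ has a smooth positive density, and that $\mu$ has a continuous positive density. The worst-case $L^2$ rate of the unsieved estimator is then exactly

$$r_n\equiv n^{-\frac{s(s+1)}{(2s+1)(s+d)}}.\tag{1.2}$$

For $d=1$ this is the minimax rate $n^{-s/(2s+d)}$. For $d\ge2$ it is slower by a power of $n$, however large $s$ and the radius of the ball may be. The polynomial sieves that meet the approximation condition of KS are too large to repair the loss. Evaluating the integral in (1.1) on a coarse grid does repair it, up to a logarithm.

An informal calculation explains (1.2). Integration over orthants divides an oscillation of frequency $K$ in one regressor by $K$, but divides an oscillation in all $d$ regressors by $K^d$. Both oscillations nevertheless draw on the same bound for $\partial^sh/\partial x_1^s$.

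Along a coordinate axis, the sampling noise inside the brackets of (1.1) has size $(nL)^{-1/2}$ at frequencies of order $L$. A function in the ball can offset an amount $L^{-s-1}$ of it. The two quantities agree at

$$L\equiv n^{1/(2s+1)},\qquad \eta\equiv L^{-s-1}=(nL)^{-1/2}.\tag{1.3}$$

A true interaction among all the regressors, with frequency $K$ and amplitude $K^{-s}$, moves the bracket by only $K^{-s-d}$. If this is small relative to $\eta$, the estimator gains more by spending its derivative bound on the noise. The break-even amplitude is $\eta^{s/(s+d)}=r_n$.

Estimation by distance from independence goes back to Manski (1983). Brown and Wegkamp (2002) and Torgovitsky (2017) treat finite dimensional parameters, as do Domínguez and Lobato (2004) for conditional moments integrated over orthants. For unknown functions, Zhang et al. (2023) and Beyhum et al. (2024) study penalized integrated moment criteria. The latter obtain rates but do not claim that they are sharp.

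The usual route to a rate is to bound the error in a weak norm and convert the bound through a modulus of continuity. See Chen and Pouzo (2012) or, for densities and half-spaces, Gerber et al. (2023). Here that route stops at $n^{-s/(2s+2d)}$. We use the same conversion, but apply it to the distance between the estimator and a function that fits the noise.

Minimum contrast estimators are known to be suboptimal over certain classes of large entropy (Birgé and Massart, 1993; Kur et al., 2024). The loss found here occurs over Donsker classes of arbitrarily high smoothness. Its proof rests on a statistical analogue of the bang-bang principle of control theory (LaSalle, 1960). Armstrong (2018) finds a different loss of rate for Cramér–von Mises statistics in tests of moment inequalities. We know of no earlier exact rate for a non-parametric MDI estimator.

Section 2 sets out the model and linearizes the criterion. Section 3 gives the upper bound and Section 4 the matching lower bound. Section 5 considers sieves and grids, and Section 6 concludes. All proofs are in the Appendices.

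## 2. THE MODEL AND THE ESTIMATOR

We consider the model

$$Y=h_0(X,U),\qquad U\sim U(0,1),\qquad U\perp X,\tag{2.1}$$

with $X\in[0,1]^d$. This is specification (5.4) of KS when its finite dimensional component is known.

Let $\Omega\equiv[0,1]^{d+1}$, with typical point $t=(x,u)$. Write $\|h\|_{(a)}\equiv\max_{|\lambda|\le a}\|D^\lambda h\|_\infty$, where derivatives are weak derivatives on $\Omega$. For fixed $M,\varepsilon>0$ and for $\kappa\ge0$, define

$$\mathcal H(\kappa)\equiv\{h:\|h\|_{(s)}\le M-\kappa,\ \partial_uh\ge\varepsilon+\kappa\},\qquad\mathcal H\equiv\mathcal H(0).$$

**ASSUMPTION 2.1.** *(a) $\{Y_i,X_i\}_{i=1}^n$ is an i.i.d. sample from (2.1); (b) the density $f_X$ is positive and $s$ times continuously differentiable on $[0,1]^d$; (c) $s$ is an integer with $s>3(d+1)/2$; (d) $h_0\in\mathcal H(\kappa)$ for a fixed $\kappa>0$.*

**ASSUMPTION 2.2.** *$\mu$ is a probability measure with a continuous positive density $f_\mu$ on $\Omega$.*

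With the smallest $s$ allowed by Assumption 2.1(c), $\mathcal H$ is the closure of the space in Section 5.1 of KS. (Their display bounds $\partial h/\partial x$ from below, but its use there shows that $\partial h/\partial u$ is meant.) Assumption 2.1(d) keeps $h_0$ away from the boundary of $\mathcal H$. We let $h_0$ vary with $n$ inside $\mathcal H(\kappa)$, so stochastic orders are uniform over that set.

Let $W_{h,n}(t)$ be the expression in brackets in (1.1), and set $W_h\equiv E[W_{h,n}]$. Writing $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, we have $Q_n(h)=\|W_{h,n}\|_\mu^2$. Its population counterpart is $Q(h)\equiv\|W_h\|_\mu^2$. The unsieved MDI estimator is any measurable choice of

$$\hat h\in\arg\min_{h\in\mathcal H}Q_n(h).\tag{2.2}$$

The minimum exists because $\mathcal H$ is compact and $Q_n$ is continuous under $\|\cdot\|_\infty$. Our proofs use only that $\hat h\in\mathcal H$ and

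$$Q_n(\hat h)\le\min_{\mathcal H}Q_n+o_p(\eta^2).\tag{2.3}$$

The first lemma is a quantitative form of identification.

**LEMMA 2.1.** *Under Assumptions 2.1 and 2.2, $\|h-h_0\|_\infty\lesssim Q(h)^{s/(2s+3d+1)}$ for all $h\in\mathcal H$.*

To linearize the criterion, define

$$Tg(x,u)\equiv\int_{0\le x'\le x}g(x',u)\,dx',\qquad w\equiv\frac{f_X}{\partial_uh_0},\qquad Z\equiv W_{h_0,n},\qquad R_h\equiv T\big(w(h-h_0)\big)+Z.$$

The conditional density of $Y$ jumps at the ends of its support, so values of $u$ near $0$ and $1$ need care. Let $\bar u\equiv\min(u,1-u)$, $\Omega_a\equiv\{t\in\Omega:\bar u\ge a\}$ and $N\equiv n^{1/(4s-2)}$.

**LEMMA 2.2.** *Let Assumptions 2.1 and 2.2 hold and fix $C<\infty$. Uniformly over $h\in\mathcal H$ with $\|h-h_0\|_\infty\le CN^{-s}$:*

*(a) $\|R_h1_{\Omega_{1/(2L)}}\|_\mu\le Q_n(h)^{1/2}+o_p(\eta)$;*

*(b) if also $|h-h_0|\le\varepsilon\bar u/2+CL^{1/2-s}$ on $\Omega$, then $Q_n(h)^{1/2}=\|R_h\|_\mu+o_p(\eta)$.*

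## 3. RATE OF CONVERGENCE

At the true function the criterion is of order $n^{-1}$. The next lemma shows that a function close to $h_0$ brings it down to the smaller order $\eta^2$.

**LEMMA 3.1.** *Under Assumptions 2.1 and 2.2 there is a random $h^\circ\in\mathcal H(\kappa/2)$ such that*

$$\|h^\circ-h_0\|_\infty\lesssim L^{1/2-s},\qquad\|h^\circ-h_0\|_2=O_p(r_n),\qquad\|R_{h^\circ}\|_\mu=O_p(\eta).$$

The function $h^\circ$ depends on $h_0$ and is only a device for the proof. Since $\hat h$ fits at least as well, the two are within $O_p(\eta)$ of each other in the weak norm induced by the criterion. Interpolation then gives the rate.

**THEOREM 3.1.** *Under Assumptions 2.1 and 2.2, uniformly over $h_0\in\mathcal H(\kappa)$,*

$$Q_n(\hat h)=O_p(\eta^2),\qquad\|\hat h-h_0\|_\infty=o_p(N^{-s}),\qquad\|\hat h-h_0\|_2=O_p(r_n).$$

## 4. SHARPNESS OF THE RATE

In this section, we show that $r_n$ cannot be improved in any neighbourhood of a smooth interior point.

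**ASSUMPTION 4.1.** *$h_*$ is a fixed infinitely differentiable member of $\mathcal H(2\kappa)$.*

Let $\mathcal N\equiv\{h\in C^s(\Omega):\|h-h_*\|_{(s)}\le\kappa\}$, which is a subset of $\mathcal H(\kappa)$. Assumption 4.1 continues to hold when $\kappa$ is reduced, so $\mathcal N$ may be taken as small as desired.

We first record the usual benchmark (cf. Stone, 1982). Throughout, $a_n$ denotes a positive deterministic sequence.

**LEMMA 4.1.** *Let Assumptions 2.1 and 4.1 hold. For every estimator $\tilde h$ and every $a_n=o(n^{-s/(2s+d)})$, $\sup_{h_0\in\mathcal N}P_{h_0}(\|\tilde h-h_0\|_2>a_n)\to1$.*

The additional loss of the MDI estimator comes from the following property.

**THEOREM 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold with $h_0=h_*$. Then $\|\partial^s\hat h/\partial x_l^s\|_2\to M$ in probability for each $l=1,\dots,d$.*

These derivatives are bounded by $M$, so each is close to $\pm M$ on almost all of $\Omega$. This happens even if $h_0$ does not depend on $x$, and however large $M$ is. The proof also shows that $\partial^s\hat h/\partial x_1^s$ has asymptotically no fine oscillation in the other regressors. The estimator therefore cannot follow a fine interaction, which leads to our main result.

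**THEOREM 4.2.** *Let Assumptions 2.1, 2.2 and 4.1 hold. For every $a_n=o(r_n)$,*

$$\sup_{h_0\in\mathcal N}P_{h_0}\big(\|\hat h-h_0\|_2>a_n\big)\to1.$$

Theorems 3.1 and 4.2 identify $r_n$ as the exact worst-case rate over $\mathcal H(\kappa)$. Since

$$\frac s{2s+d}-\frac{s(s+1)}{(2s+1)(s+d)}=\frac{s^2(d-1)}{(2s+d)(2s+1)(s+d)},$$

it meets the benchmark if and only if $d=1$. Table 1 gives some values.

**Table 1.** Exponents of $1/n$ for the parameter space of KS.

| $d$ | $s$ | KS bound | Usual argument | Exact | Minimax |
|---|---|---|---|---|---|
| 1 | 4 | 0.250 | 0.400 | 0.444 | 0.444 |
| 2 | 5 | 0.250 | 0.357 | 0.390 | 0.417 |
| 3 | 7 | 0.250 | 0.350 | 0.373 | 0.412 |
| 5 | 10 | 0.250 | 0.333 | 0.349 | 0.400 |

The unfavourable functions in Theorem 4.2 change with $n$, but the rate is also sharp for a typical fixed function. Let $\mathcal O$ be the open set of $h\in C^s(\Omega)$ with $\|h\|_{(s)}<M$ and $\min\partial_uh>\varepsilon$.

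**COROLLARY 4.1.** *Let Assumptions 2.1(a)–(c) and 2.2 hold, and let $a_n=o(r_n)$. For all $h_0$ in a dense $G_\delta$ subset of $\mathcal O$, $\limsup_nP_{h_0}(\|\hat h-h_0\|_2>a_n)=1$.*

## 5. SIEVES AND GRIDS

### 5.1. Polynomial sieves

KS implement their estimator with polynomials. Let $\mathcal H_n$ consist of the polynomials in $\mathcal H$ of degree at most $J_n\ge1$ in each variable. Their Assumption 3.2(c) requires

$$\inf_{h'\in\mathcal H_n}\|h-h'\|_2=o(n^{-1/2})\quad\text{for every }h\in\mathcal H.\tag{5.1}$$

A sieve this rich fits the noise as well as $\mathcal H$ does.

**THEOREM 5.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and let $f_X$ be infinitely differentiable.*

*(a) If $J_n\gtrsim n^\beta$ for some $\beta>1/(2s+1)$, then Theorems 4.1 and 4.2 and Corollary 4.1 also hold for the minimizer of $Q_n$ over $\mathcal H_n$.*

*(b) Condition (5.1) implies $J_n\gtrsim n^{1/(2s)}$, so that (a) applies.*

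### 5.2. A coarse integrating measure

Theorem 4.2 holds for every $\mu$ satisfying Assumption 2.2. A discrete measure behaves differently. Let $\mu_J$ be uniform on the grid

$$\{1/J,2/J,\dots,1\}^d\times\{1/J,\dots,(J-1)/J\},$$

and let $\check h$ minimize (1.1) over all of $\mathcal H$ with $\mu=\mu_J$.

**THEOREM 5.2.** *Let Assumption 2.1 hold and let $J=\lfloor c(n/\log n)^{1/(2s+d)}\rfloor$. If $c>0$ is small enough, depending on $(d,s,M,\varepsilon,\kappa,f_X)$, then uniformly over $h_0\in\mathcal H(\kappa)$,*

$$\|\check h-h_0\|_\infty=O_p\big((\log n/n)^{s/(2s+d)}\big).$$

On this grid the estimator essentially matches conditional quantiles cell by cell, and it attains the rate familiar from local quantile regression (Chaudhuri, 1991). Together with Lemma 4.1, the theorem confirms that $s/(2s+d)$ is the minimax exponent. It also shows that when $d\ge2$, a coarse quadrature of (1.1) has a better worst-case rate than exact integration.

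## 6. CONCLUSION

Under Assumptions 2.1 and 2.2, the unsieved MDI estimator has worst-case $L^2$ rate $r_n$. With one regressor no sieve is needed. With several, the estimator exhausts its derivative bounds on noise along the coordinate axes and misses interactions that are estimable. Large polynomial sieves share this defect, while a coarse grid removes it.

Our results concern the purely non-parametric model and true functions in the interior of $\mathcal H$. We have not determined the rate on the boundary of $\mathcal H$, or for sieves smaller than those in Theorem 5.1.

## REFERENCES

Armstrong, T. B. (2018). On the choice of test statistic for conditional moment inequalities. *Journal of Econometrics 203*, 241–55.

Bagby, T., L. Bos and N. Levenberg (2002). Multivariate simultaneous approximation. *Constructive Approximation 18*, 569–77.

Beyhum, J., E. Lapenta and P. Lavergne (2024). One-step smoothing splines instrumental regression. arXiv:2307.14867.

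Birgé, L. and P. Massart (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields 97*, 113–50.

Brown, D. J. and M. H. Wegkamp (2002). Weighted minimum mean-square distance from independence estimation. *Econometrica 70*, 2035–51.

Chaudhuri, P. (1991). Global nonparametric estimation of conditional quantile functions and their derivatives. *Journal of Multivariate Analysis 39*, 246–69.

Chen, X. and D. Pouzo (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica 80*, 277–321.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. Philadelphia: SIAM.

Domínguez, M. A. and I. N. Lobato (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica 72*, 1601–15.

Gerber, P. R., T. Jiang, Y. Polyanskiy and R. Sun (2023). Density estimation using the perceptron. arXiv:2312.17701.

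Komunjer, I. and A. Santos (2010). Semi-parametric estimation of non-separable models: a minimum distance from independence approach. *Econometrics Journal 13*, S28–S55.

Kur, G., F. Gao, A. Guntuboyina and B. Sen (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Annals of Statistics 52*, 2791–815.

LaSalle, J. P. (1960). The time optimal control problem. In *Contributions to the Theory of Nonlinear Oscillations, Volume 5*, 1–24. Princeton: Princeton University Press.

Manski, C. F. (1983). Closest empirical distribution estimation. *Econometrica 51*, 305–19.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics 10*, 1040–53.

Torgovitsky, A. (2017). Minimum distance from independence estimation of nonseparable instrumental variables models. *Journal of Econometrics 199*, 35–48.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

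van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Zhang, R., M. Imaizumi, B. Schölkopf and K. Muandet (2023). Instrumental variable regression via kernel maximum moment loss. arXiv:2010.07684.

## APPENDIX A: NOTATION AND DEFINITIONS

The norm $\|\cdot\|_2$, the inner product $\langle\cdot,\cdot\rangle$ and the size $|E|$ of a set refer to Lebesgue measure. We write $\partial_l=\partial/\partial x_l$. The relation $a\lesssim b$ means $a\le Cb$ for a constant that does not depend on $n$, on the sample or on $h_0\in\mathcal H(\kappa)$. The relation $a\ll b$ means $a=o(b)$.

The proofs use three frequencies:

$$k=n^{1/(4s)},\qquad N=n^{1/(4s-2)},\qquad L=n^{1/(2s+1)}.$$

Assumption 2.1(c) gives $2s\ge3d+4$ and $s\ge d+3$. Comparing exponents then yields

$$k\ll N\ll L\ll k^2,\qquad N^{-2s}=n^{-1/2}N^{-1}\ll n^{-1/2}k^{-1}\ll\eta,\tag{A.1}$$

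$$\max(r_n,L^{1/2-s})\le N^{-s}\ll L^{-1},\qquad n^{-s/(2s+3d+1)}\ll N^{-s},\qquad(L^{1/2-s})^{3/2}\ll\eta.\tag{A.2}$$

We use the following standard results.

**(T1)** *Landau–Kolmogorov inequality.* If $\|\delta\|_{(s)}\le2M$, then $\|\delta\|_{(a)}\lesssim\|\delta\|_\infty^{1-a/s}$ for $0\le a\le s$.

**(T2)** *Entropy and maximal inequality* (van der Vaart and Wellner, 1996, Theorems 2.7.1, 2.14.2 and 2.14.5). A $\|\cdot\|_{(s)}$-ball of functions on $[0,1]^d$ has sup-norm entropy $\lesssim\tau^{-d/s}$ at radius $\tau$. For a class $\mathcal F$ with envelope $F$, the empirical process $\mathbb G_n$ satisfies

$$\Big(E\sup_{f\in\mathcal F}|\mathbb G_nf|^2\Big)^{1/2}\lesssim\int_0^{\|F\|_{L^2(P)}}\sqrt{1+\log N_{[\,]}(\tau,\mathcal F,L^2(P))}\,d\tau.$$

**(T3)** *Berry–Esseen bound.* Let $\xi$ be a sum of i.i.d. centred variables, each bounded in absolute value by $b$. Then $P(|\xi|\le\tau)\lesssim(\tau+b)/\sqrt{\operatorname{Var}\xi}$.

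**(T4)** *Simultaneous Jackson theorem* (see Bagby et al., 2002). For each fixed $m$ and each $f\in C^{s+m}(\Omega)$, there is a polynomial $P$ of degree at most $J$ with $\|f-P\|_{(s)}\lesssim J^{-m}\|f\|_{(s+m)}$.

## APPENDIX B: PROOFS FOR SECTION 2

**LEMMA B.1.** *Let $0<b\le1/4$ and $\|\delta\|_{(s)}\le2M$. Let $\tilde w$ be a positive function on $\Omega_{b/2}$ such that the derivatives of $1/\tilde w$ of orders $0,\dots,d$ are bounded by a fixed constant. With $\Lambda\equiv\|T(\tilde w\delta)1_{\Omega_{b/2}}\|_2$,*

$$\|\delta\|_2\lesssim b^s+b^{-d}\Lambda,\qquad\|\delta\|_\infty\lesssim b^s+b^{-(3d+1)/2}\Lambda.$$

**Proof:** Take a smooth $\varphi$ with compact support in $(1/2,1)^{d+1}$, integral one and vanishing moments of orders $1,\dots,s-1$. Let $\Sigma_t$ be the diagonal matrix whose $j$th entry is $1$ if $t_j\le1/2$ and $-1$ otherwise. For $y\in(1/2,1)^{d+1}$, the point $t+b\Sigma_ty$ is interior to $\Omega_{b/2}$. Taylor's theorem gives

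$$\delta(t)=\int\delta(t+b\Sigma_ty)\varphi(y)\,dy+O(b^s).$$

Substitute $\delta=\tilde w^{-1}\partial_1\cdots\partial_dT(\tilde w\delta)$ and integrate by parts to obtain

$$|\delta(t)|\lesssim b^s+b^{-d}\int_{(1/2,1)^{d+1}}|T(\tilde w\delta)(t+b\Sigma_ty)|\,dy.$$

The matrix $\Sigma_t$ is constant on each of $2^{d+1}$ subcubes, so Minkowski's inequality gives the first claim. By the Cauchy–Schwarz inequality the integral is at most $b^{-(d+1)/2}\Lambda$, which gives the second. □

**Proof of Lemma 2.1:** Let $\delta=h-h_0$. We have

$$W_h=T\big(f_X\cdot[F_{Y|X}(h(x,u)\,|\,x)-u]\big).\tag{B.1}$$

On $[h_0(x,0),h_0(x,1)]$, the function $F_{Y|X}(\cdot|x)$ is the inverse of $h_0(x,\cdot)$. The point $h(x,u)$ lies in that interval whenever $|\delta(x,u)|\le\varepsilon\bar u$.

The function $F_{Y|X}(y|x)$ is $1/\varepsilon$-Lipschitz in $y$ and in $h_0$. Thus $Q$ is jointly continuous in $(h,h_0)$ on the compact set $\mathcal H^2$. By (B.1) it vanishes only when $h=h_0$. It therefore suffices to treat small $\|\delta\|_\infty$.

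If $\|\delta\|_\infty\le\varepsilon b/2$, then on $\Omega_{b/2}$ we have $W_h=T(\tilde w\delta)$ with

$$\tilde w=f_X\int_0^1f_{Y|X}(h_0+\tau\delta\,|\,x)\,d\tau\ge\min f_X/M.$$

By the inverse function theorem, the derivatives of $\tilde w$ up to order $d$ are uniformly bounded. Lemma B.1 gives

$$\|\delta\|_\infty\le C\big(b^s+b^{-(3d+1)/2}Q(h)^{1/2}\big).$$

The choice $b^s=\|\delta\|_\infty/(2C)$ is admissible when $\|\delta\|_\infty$ is small, and it proves the lemma. □

**LEMMA B.2.** *Under Assumptions 2.1 and 2.2, for $0<a\le2M$,*

$$E\sup_{h\in\mathcal H:\,\|h-h_0\|_\infty\le a}\|W_{h,n}-W_h-Z\|_\mu^2\lesssim n^{-1}a^{1-d/s}.$$

**Proof:** For fixed $t$, $\sqrt n(W_{h,n}-W_h-Z)(t)$ is the empirical process evaluated at

$$\big(1\{Y\le h(X,u)\}-1\{U\le u\}\big)1\{X\le x\}.$$

These functions have envelope $1\{|U-u|\le a/\varepsilon\}$, whose $L^2(P)$ norm is $\lesssim\sqrt a$. Since $f_{Y|X}\le1/\varepsilon$, a sup-norm ball of radius $\tau^2$ for $h(\cdot,u)$ yields a bracket of size $\lesssim\tau$. The bracketing entropy is therefore $\lesssim\tau^{-2d/s}$. Apply (T2) and integrate over $t$. □

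**Proof of Lemma 2.2:** By Lemma B.2 and (A.1), uniformly in $h$,

$$\|W_{h,n}-W_h-Z\|_\mu=O_p(n^{-1/2}N^{-(s-d)/2})=o_p(\eta).$$

With $\delta=h-h_0$, a second-order expansion of the inverse of $h_0(x,\cdot)$ and the Lipschitz property of $F_{Y|X}$ give

$$\big|f_X\cdot[F_{Y|X}(h|x)-u]-w\delta\big|\lesssim\delta^2+|\delta|\,1\{|\delta|>\varepsilon\bar u\}.$$

The operator $T$ is a contraction in $L^2(dx)$ for each $u$. The first term on the right thus contributes $O(N^{-2s})=o(\eta)$.

By (A.2), the second term vanishes on $\Omega_{1/(2L)}$ for large $n$. This proves (a). Under the condition in (b), it is non-zero only where both $\bar u$ and $|\delta|$ are $O(L^{1/2-s})$. Its $L^2$ norm is then $O((L^{1/2-s})^{3/2})=o(\eta)$. □

## APPENDIX C: PROOFS FOR SECTION 3

**Proof of Lemma 3.1:** We approximate $Z$ by a wavelet series from which the large coefficients have been removed, and then differentiate.

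*Step 1: the coefficients of $Z$.* Extend $Z$ to $\mathbb R^{d+1}$ by

$$Z(x,u)=\frac1n\sum_{i=1}^n\big(1\{U_i\le u\}-P(U\le u)\big)\prod_{l=1}^d\big(1\{x_l\ge X_{il}\}-1\{x_l\le-X_{il}\}\big).$$

This function is odd in each $x_l$.

Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R)$ of class $C^{s+1}$ (Daubechies, 1992), with the scaling functions at level $0$. Consider the $(d+1)$-fold tensor products $\psi$ whose supports meet $[-1,1]^{d+1}$. Each has a vector of levels $j=(j_1,\dots,j_d,j_u)$. Let $|j|$ be the sum of its entries and $\bar j$ the largest entry, and put

$$m=|j|-\bar j,\qquad\sigma_j=n^{-1/2}2^{-|j|},\qquad\rho_j=2^{\bar j+m/2}/L.$$

There are $\lesssim2^{|j|}$ products at level $j$, and their supports have bounded overlap. There are $\lesssim(1+m)^d$ levels with given $(\bar j,m)$.

For a univariate basis function of level $j_l$, its integral over a half-line with endpoint $y\in[-1,1]$ is $O(2^{-j_l/2})$. This integral vanishes for $y$ outside a set of measure $O(2^{-j_l})$. Hence $\zeta_\psi\equiv\int Z\psi$ is an average of $n$ i.i.d. centred variables with second moment $\lesssim2^{-2|j|}$ and fourth moment $\lesssim2^{-3|j|}$.

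It follows that $E\zeta_\psi^2\lesssim\sigma_j^2$. If $\rho_j\le1$, then $2^{|j|}\le L^2\le n$, and so $E\zeta_\psi^4\lesssim\sigma_j^4$.

*Step 2: truncation.* Fix $c\in(0,1)$. Let $F=\sum\zeta_\psi\psi$, where the sum is over those $\psi$ with $\rho_j\le1$ and $|\zeta_\psi|\le c\sigma_j/\rho_j$. The moment bounds give

$$E\int_{[-1,1]^{d+1}}(Z-F)^2\lesssim c^{-2}\sum_j2^{|j|}\sigma_j^2\min(1,\rho_j^2)=c^{-2}\eta^2\sum_j2^{-m/2}\min(\rho_j^{-1},\rho_j)\lesssim c^{-2}\eta^2.$$

For the last step, sum first over $\bar j$, along which $\rho_j$ is geometric, and then over $m$.

Let $F^o$ be the part of $F$ that is odd in every $x_l$, and let $g=-\partial_1\cdots\partial_dF^o$. Since $F^o$ vanishes when any $x_l=0$, we have $Tg=-F^o$. Taking odd parts is an $L^2$ contraction that fixes $Z$, so

$$\|Tg+Z\|_2=O_p(\eta).\tag{C.1}$$

Level $j$ contributes to $\|g\|_{(a)}$ at most a constant times

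$$c\,\sigma_j\rho_j^{-1}2^{3|j|/2+a\bar j}=c\,L^{1/2-s}2^{(a-1/2)\bar j}.$$

The retained levels have $2^{\bar j}\le L2^{-m/2}$. Summing over them gives

$$\|g\|_\infty\lesssim cL^{1/2-s},\qquad\|g\|_{(s)}\lesssim c,\tag{C.2}$$

with constants that do not depend on $c$.

If $d\ge2$, then $L^{1/2-s}\le r_n$. If $d=1$, bounded overlap gives

$$E\|g\|_2\lesssim\sum_{\rho_j\le1}2^{j_1}2^{|j|/2}\sigma_j=n^{-1/2}\sum_{\rho_j\le1}2^{(j_1-j_u)/2}\lesssim(L/n)^{1/2}=r_n.$$

In both cases $\|g\|_2=O_p(r_n)$.

*Step 3: division by $w$.* We have $\|1/w\|_{(s-1)}\lesssim1$. Extend $1/w$ to $\mathbb R^{d+1}$ with this bound and mollify it at scale $L^{-2}$. The result $q$ satisfies

$$\|q-1/w\|_\infty\lesssim L^{-2},\qquad\|q\|_{(s-1)}\lesssim1,\qquad\|q\|_{(s)}\lesssim L^2.$$

Put $h^\circ=h_0+qg$. By (C.2), $\|qg\|_{(s)}\lesssim\|g\|_{(s)}+L^2\|g\|_\infty\lesssim c$. Thus $h^\circ\in\mathcal H(\kappa/2)$ when $c$ is small. Finally, $\|wqg-g\|_\infty\lesssim L^{-s-3/2}=o(\eta)$, so (C.1) gives $\|R_{h^\circ}\|_\mu=O_p(\eta)$. □

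**Proof of Theorem 3.1:** Lemma 2.2(b) applies to $h^\circ$. Hence $Q_n(\hat h)\le Q_n(h^\circ)+o_p(\eta^2)=O_p(\eta^2)$.

Lemma B.2 with $a=2M$, together with $E\|Z\|_\mu^2\le1/n$, then gives $Q(\hat h)=O_p(1/n)$. By Lemma 2.1 and (A.2), $\|\hat h-h_0\|_\infty=o_p(N^{-s})$.

We may now apply Lemma 2.2(a) to $\hat h$. Since $T(w(\hat h-h^\circ))=R_{\hat h}-R_{h^\circ}$,

$$\big\|T(w(\hat h-h^\circ))1_{\Omega_{1/(2L)}}\big\|_2=O_p(\eta).$$

Lemma B.1 with $b=\eta^{1/(s+d)}\ge1/L$ yields $\|\hat h-h^\circ\|_2=O_p(r_n)$. Lemma 3.1 completes the proof. □

## APPENDIX D: PROOFS FOR SECTION 4

Fix a smooth function $\chi(u)\ge0$ that is supported in $[1/4,3/4]$ and is not identically zero. For a cube $\Delta$, let $\chi_\Delta$ be the rescaling to $\Delta$ of a fixed smooth function with values in $[0,1]$ that is positive exactly on the open unit cube.

**Proof of Lemma 4.1:** Choose integers $K$ with $a_n\ll K^{-s}\ll n^{-s/(2s+d)}$, and divide $[0,1]^d$ into $K^d$ equal cubes. For small $c_0>0$, the functions

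$$h_*+c_0K^{-s}\chi(u)\sum_\Delta\iota_\Delta\chi_\Delta(x),\qquad\iota_\Delta\in\{0,1\},$$

belong to $\mathcal N$. By the Varshamov–Gilbert bound, at least $2^{K^d/8}$ of them have pairwise $L^2$ distances $\gtrsim K^{-s}$.

The corresponding conditional densities of $Y$ have a common support. On it they are at least $1/M$ and differ by $O(K^{-s})$. The Kullback–Leibler divergences between the laws of the sample are therefore $O(nK^{-2s})=o(K^d)$. By Fano's inequality, the maximal error probability of any test among these functions tends to one (see Tsybakov, 2009, Chapter 2). The lemma follows. □

For Lemmas D.1 and D.2 we maintain Assumptions 2.1, 2.2 and 4.1 and put $w_*=f_X/\partial_uh_*$. The true function is $h_0=h_*+\phi_n$, where either $\phi_n=0$ or

$$\phi_n=c_0K^{-s}\frac{\chi(u)}{w_*}\prod_{l=1}^d\cos(Kx_l),\qquad K^{-s}=o(r_n).\tag{D.1}$$

The constant $c_0>0$ is small enough that $h_0\in\mathcal N$.

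By (A.2), $\phi_n$, $\partial_u\phi_n$ and $w-w_*$ are uniformly $O(N^{-s})$. Moreover, $\|T(w_*\phi_n)\|_\infty\lesssim K^{-s-d}=o(\eta)$. Lemmas 2.2 and 3.1 therefore remain true with $R_h$ replaced by

$$R_h^*\equiv T\big(w_*(h-h_*)\big)+Z.$$

We work on the event $\|\hat h-h_0\|_\infty\le N^{-s}$, whose probability tends to one. On this event every $o(1)$ below is deterministic and uniform over $\Omega$.

*Local averages.* Call a sequence of operators $Hf(t)=\int f(t')H(t,dt')$ a *local average* if the kernels are non-negative, have mass at most one, and satisfy $\sup_t\int|t-t'|H(t,dt')\to0$.

Let $h\in\mathcal H$. Suppose that $\|g'\|_{(s-1)}=o(1)$ and that, for each $|\lambda|=s$,

$$D^\lambda g'=H_\lambda[w_*D^\lambda(h-h_*)]+o(1)$$

for some local average $H_\lambda$. Leibniz's rule and the uniform continuity of $w_*$ and $D^\lambda h_*$ show that $h'=h_*+g'/w_*$ satisfies

$$D^\lambda h'=(1-H_\lambda1)D^\lambda h_*+H_\lambda D^\lambda h+o(1),\qquad\|h'\|_{(s)}\le\max(\|h_*\|_{(s)},\|h\|_{(s)})+o(1).\tag{D.2}$$

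*Smoothing operators.* Let $\nu_j=(j-1/2)\pi$ for $j\ge1$. Consider the three orthogonal bases $\{\cos\nu_jy\}$, $\{\sin\nu_jy\}$ and $\{\sin\pi jy\}$ of $L^2[0,1]$. To each we associate the operator that multiplies the basis function of frequency $\nu$ by $\exp(-\nu^2/2k^2)$.

Each operator extends a function by even or odd reflections and convolves it with the $N(0,k^{-2})$ density. Equivalently, it is the transition operator at time $k^{-2}$ of a Brownian motion that is reflected or killed at each endpoint. It is therefore a symmetric local average. The $a$th derivative of the image of $f$ is $O(k^a\|f\|_\infty)$.

Write $z=(x_2,\dots,x_d,u)$. Let $A$ apply the first operator in $x_1$. Let $B$ apply the first operator in each of $x_2,\dots,x_d$ and the third in $u$. Define $\tilde A$ and $\tilde B$ by using the second operator in place of the first, and set

$$S=A+B-AB,\qquad\tilde S=\tilde A+\tilde B-\tilde A\tilde B.$$

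Since $\int_0^x\cos\nu y\,dy=\nu^{-1}\sin\nu x$, we have $TS=\tilde ST$.

The operators $B$ and $\tilde S$ are diagonal in orthogonal bases of $L^2(\Omega)$, with eigenvalues in $[0,1]$. By Schur's test, the commutator of $\tilde S$ with multiplication by the continuous function $f_\mu^{1/2}$ has norm $o(1)$ on $L^2(\Omega)$. Hence $\tilde S$ has norm at most $1+o(1)$ on $L^2(\mu)$.

Let $v$ be a version of $\partial_1^s\hat h$ with $|v|\le M$. The next lemma replaces $v$ by $Bv$ at a negligible cost in fit.

**LEMMA D.1.** *There is a random function $h'$ such that:*

*(a) $\|h'\|_{(s)}\le M+o(1)$, $\|h'-h_*\|_{(s-1)}=o(1)$ and $|h'-h_*|\lesssim N^{-s}\min(1,k\bar u)$;*

*(b) for each fixed $c>0$, $\partial_1^sh'=Bv+o(1)$ on $[0,1]\times[c,1-c]^d$;*

*(c) $\|R_{h'}^*\|_\mu\le Q_n(\hat h)^{1/2}+o_p(\eta)$.*

**Proof:** Let $\chi_n(u)\in[0,1]$ be smooth, equal to zero for $\bar u\le1/k$ and to one for $\bar u\ge2/k$, with $a$th derivative $O(k^a)$. Put $g=\chi_nw_*(\hat h-h_*)$. By (T1) and $k\ll N$, for $a\le s$ and $|\lambda|=s$,

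$$\|g\|_{(a)}\lesssim N^{a-s},\qquad D^\lambda g=\chi_nw_*D^\lambda(\hat h-h_*)+o(1).\tag{D.3}$$

We have $Tg+Z=\chi_nR^*_{\hat h}+(1-\chi_n)Z$. Since $EZ(t)^2\le\bar u/n$, the last term has expected squared norm $O(n^{-1}k^{-2})=o(\eta^2)$. Lemma 2.2(a) gives

$$\|Tg+Z\|_\mu\le Q_n(\hat h)^{1/2}+o_p(\eta).\tag{D.4}$$

Define $h'=h_*+Sg/w_*$. Let $D^\lambda$ consist of $a$ derivatives in $x_1$ and $a'$ derivatives in $z$, with $a+a'\le s$. The operator $A$ commutes with derivatives in $z$, and $B$ commutes with $\partial_1$. Therefore

$$\|D^\lambda Ag\|_\infty\lesssim k^aN^{a'-s},\qquad\|D^\lambda Bg\|_\infty\lesssim k^{a'}N^{a-s},\qquad\|D^\lambda ABg\|_\infty\lesssim k^{a+a'}N^{-s}.$$

These bounds are $o(1)$, except for the first when $a'=s$ and the second when $a=s$. Thus (D.2) applies with $H_\lambda f=A(\chi_nf)$ if $a'=s$, with $H_\lambda f=B(\chi_nf)$ if $a=s$, and with $H_\lambda=0$ otherwise. This gives the first two claims of (a). It also gives (b), because $B\chi_n\to1$ uniformly on $[0,1]\times[c,1-c]^d$.

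The functions $Ag$, $Bg$ and $ABg$ are $O(N^{-s})$. The first vanishes for $\bar u\le1/k$. The other two vanish at $\bar u=0$ and have $u$-derivative $O(kN^{-s})$. This completes (a).

For (c), write

$$R_{h'}^*=\tilde S(Tg+Z)+(\mathrm{Id}-\tilde A)(\mathrm{Id}-\tilde B)Z.$$

By (D.4) and $Q_n(\hat h)=O_p(\eta^2)$, the first term has norm at most $Q_n(\hat h)^{1/2}+o_p(\eta)$.

In the orthonormal sine basis that diagonalizes $\tilde A$ and $\tilde B$, the coefficient of $Z$ with index $(j_1,\dots,j_{d+1})$ is

$$\frac{2^{(d+1)/2}}n\sum_{i=1}^n\frac{\cos(\pi j_{d+1}U_i)}{\pi j_{d+1}}\prod_{l=1}^d\frac{\cos(\nu_{j_l}X_{il})}{\nu_{j_l}}.$$

Its second moment is $\lesssim n^{-1}\prod_{l=1}^{d+1}j_l^{-2}$. The corresponding eigenvalue of $(\mathrm{Id}-\tilde A)(\mathrm{Id}-\tilde B)$ lies in $[0,1]$ and is

$$\lesssim\min(1,j_1^2/k^2)\sum_{l=2}^{d+1}\min(1,j_l^2/k^2).$$

Since $\sum_jj^{-2}\min(1,j^2/k^2)\lesssim1/k$, the second term has expected squared norm $O(n^{-1}k^{-2})=o(\eta^2)$. □

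**LEMMA D.2.** *$\|Bv\|_2\to M$ in probability.*

**Proof:** Fix $c\in(0,1/4)$. Let $\mathcal E_n$ be the event that

$$\big|\{t\in[0,1]\times[c,1-c]^d:|Bv(t)|\le M-3c\}\big|\ge c.$$

As $|Bv|\le M$, it suffices to prove $P(\mathcal E_n)\to0$ for each $c$. We show that on $\mathcal E_n$ the unused part of the derivative bound allows a better fit. Constants below may depend on $c$, but not on the numbers $b,\tau\in(0,1)$, which are chosen at the end.

*Step 1: cells.* Divide $[0,1]$ into intervals $I$ of length $\ell=1/\lceil L/b\rceil$, with left endpoints $a_I$. Divide $[c,1-c]^d$ into $\lceil N\rceil^d$ equal cubes $\Delta$, with centres $z_\Delta$. Define

$$E_{I\Delta}=\{y\in[0,1]:|Bv(a_I+\ell y,z_\Delta)|\le M-2c\}.$$

The function $Bv$ is Lipschitz in $z$ with constant $O(k)$. For fixed $x_1$ it therefore varies by $O(k/N)=o(1)$ over each $\Delta$. On $\mathcal E_n$ and for large $n$, it follows that $\sum_{I,\Delta}\ell|\Delta||E_{I\Delta}|\ge c$. With $p=2s+3$, Hölder's inequality gives

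$$\sum_{I,\Delta}\ell|\Delta||E_{I\Delta}|^p\ge c^p.\tag{D.5}$$

*Step 2: splines with prescribed knots.* For $\mathbf y\in[0,1]^p$ define

$$\omega_i(\mathbf y)=(-1)^i\prod_{j<l;\ j,l\ne i}(y_l-y_j),\qquad\Phi_{\mathbf y}(y)=\sum_{i=1}^p\omega_i(\mathbf y)\frac{(y-y_i)_+^{s+1}}{(s+1)!}.$$

We have $|\omega_i|\le1$. Expanding a Vandermonde determinant shows that $\sum_i\omega_iP(y_i)=0$ for every polynomial $P$ of degree at most $p-2=2s+1$. In particular, $\Phi_{\mathbf y}$ vanishes outside $[0,1]$.

If $P$ has degree at most $s-1$, then $\int_{y_i}^1(y-y_i)^{s+1}P(y)\,dy$ is a polynomial in $y_i$ of degree at most $2s+1$. Hence $\int\Phi_{\mathbf y}P=0$. Integrating by parts, $\Phi'_{\mathbf y}$ is orthogonal to all polynomials of degree at most $s$. Finally, $\Phi_{\mathbf y}\ne0$ when the $y_i$ are distinct.

*Step 3: most splines are correlated with the noise.* Let $T'$ denote integration from zero in $x_2,\dots,x_d$ only. For $z'=(x_2',\dots,x_d',u')$ put

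$$G_{I\Delta}(z')=\frac1{|\Delta|}\int f_\mu(a_I,z)\,T'\chi_\Delta(z)\,\big(1\{u'\le u\}-u\big)\prod_{l=2}^d1\{x_l'\le x_l\}\,dz,$$

$$\xi_{I\Delta}(\mathbf y)=\frac1{\sqrt{n\ell}}\sum_{i=1}^n\Phi_{\mathbf y}\Big(\frac{X_{i1}-a_I}\ell\Big)G_{I\Delta}(X_{i2},\dots,X_{id},U_i).$$

The functions $G_{I\Delta}$ are uniformly bounded and integrate to zero in $u'$. For $z'\in[0,c]^d$, all the indicators equal one on the support of $T'\chi_\Delta$. For such $z'$,

$$G_{I\Delta}(z')\gtrsim\frac1{|\Delta|}\int\chi_\Delta(z)(1-u)\prod_{l=2}^d(1-x_l)\,dz\gtrsim1.$$

Thus $\xi_{I\Delta}(\mathbf y)$ is a sum of i.i.d. centred terms of size $O((n\ell)^{-1/2})$, and its variance is $\gtrsim\|\Phi_{\mathbf y}\|_2^2$. Let

$$\Pi_n=\sum_{I,\Delta}\ell|\Delta|\,\big|\{\mathbf y\in[0,1]^p:|\xi_{I\Delta}(\mathbf y)|\le\tau\}\big|.$$

By (T3), Fubini's theorem and $n\ell\to\infty$,

$$\limsup_nE\,\Pi_n\le\Pi(\tau)\equiv\int_{[0,1]^p}\min\big(1,C\tau/\|\Phi_{\mathbf y}\|_2\big)\,d\mathbf y.\tag{D.6}$$

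The bound $\Pi(\tau)$ does not depend on $b$, and it tends to zero with $\tau$. The statistics $\xi_{I\Delta}$ do not involve the random sets $E_{I\Delta}$. On $\mathcal E_n'\equiv\mathcal E_n\cap\{\Pi_n\le c^p/2\}$, (D.5) gives

$$\Xi\equiv\sum_{I,\Delta}\ell|\Delta|\int_{E_{I\Delta}^p}|\xi_{I\Delta}(\mathbf y)|\,d\mathbf y\ge\tau c^p/2.\tag{D.7}$$

*Step 4: a feasible direction.* Define

$$\Phi_{I\Delta}=\int_{E_{I\Delta}^p}\operatorname{sign}(\xi_{I\Delta}(\mathbf y))\,\Phi_{\mathbf y}\,d\mathbf y,\qquad\gamma(x_1,z)=\ell^s\sum_{I,\Delta}\Phi_{I\Delta}''\Big(\frac{x_1-a_I}\ell\Big)\chi_\Delta(z).$$

The distributional derivative of order $s+2$ of $\Phi_{\mathbf y}$ places mass $\omega_i$ at $y_i$. After integration over $\mathbf y$, $\Phi_{I\Delta}^{(s+2)}$ is therefore a function that is bounded by $p$ and vanishes outside $E_{I\Delta}$. The lower derivatives are also bounded by $p$, and they vanish outside $[0,1]$.

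It follows that $|\partial_1^s\gamma|\le p$, and that $\partial_1^s\gamma$ is non-zero only where $|Bv|\le M-2c+o(1)$. Every other derivative of $\gamma$ of order at most $s$ is $O(\ell N)=o(1)$. Let $c_1=c\min w_*/p$. By Lemma D.1(a) and (b),

$$\|h'+c_1\gamma/w_*\|_{(s)}\le M+o(1),\qquad\partial_u(h'+c_1\gamma/w_*)=\partial_uh_*+o(1).$$

Recall that $h^\circ\in\mathcal H(\kappa/2)$. There is thus a deterministic $e_n\to0$ such that

$$h''\equiv(1-e_n)(h'+c_1\gamma/w_*)+e_nh^\circ\in\mathcal H.$$

We have $\|h''-h_0\|_\infty\lesssim N^{-s}$ and $|h''-h_0|\le o(1)\bar u+O(L^{1/2-s})$, so Lemma 2.2(b) applies to $h''$. Also,

$$T\gamma=\ell^{s+1}\sum_{I,\Delta}\Phi'_{I\Delta}\Big(\frac{x_1-a_I}\ell\Big)T'\chi_\Delta(z),\qquad\|T\gamma\|_\infty\le p\,\ell^{s+1}\le p\,\eta.$$

Since $R_h^*$ is affine in $h$, and $R^*_{h'}$ and $R^*_{h^\circ}$ have norm $O_p(\eta)$, we obtain

$$Q_n(h'')=\|R_{h'}^*+c_1T\gamma\|_\mu^2+o_p(\eta^2).\tag{D.8}$$

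*Step 5: the gain.* In $\int T\gamma\,R^*_{h'}\,d\mu$, replace $f_\mu(x_1,z)$ by $f_\mu(a_I,z)$ for $x_1\in I$. By uniform continuity, this changes the integral by $o_p(\eta^2)$. We treat the two parts of $R^*_{h'}$ separately.

For fixed $z$, the function $T(w_*(h'-h_*))$ has a uniformly bounded derivative of order $s+1$ in $x_1$. On each $I$ it is thus within $O(\ell^{s+1})$ of a polynomial of degree $s$, to which $T\gamma(\cdot,z)$ is orthogonal. This part contributes $O(\ell^{2s+2})$.

For $Z$, use

$$\int_I\Phi'_{I\Delta}\Big(\frac{x_1-a_I}\ell\Big)1\{X_{i1}\le x_1\}\,dx_1=-\ell\,\Phi_{I\Delta}\Big(\frac{X_{i1}-a_I}\ell\Big).$$

By the definitions of $\xi_{I\Delta}$ and $\Phi_{I\Delta}$, this part contributes exactly $-\ell^{s+3/2}n^{-1/2}\,\Xi$.

Now $\ell L\to b$ and $L^{-s-3/2}n^{-1/2}=L^{-2s-2}=\eta^2$. Combining (D.7), (D.8) and Lemma D.1(c), on $\mathcal E_n'$ we have

$$Q_n(h'')\le Q_n(\hat h)-\big(c_1c^p\tau\,b^{s+3/2}-Cb^{2s+2}\big)\eta^2+o_p(\eta^2).$$

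Given $\tau$, choose $b$ so small that the bracket is positive. Then (2.3) forces $P(\mathcal E_n')\to0$. By (D.6) and Markov's inequality, $\limsup_nP(\mathcal E_n)\le2\Pi(\tau)/c^p$. Letting $\tau\to0$ proves the lemma. □

**Proof of Theorem 4.1:** Take $\phi_n=0$. Since $\|Bv\|_2\le\|v\|_2\le M$, Lemma D.2 gives the claim for $l=1$. The other cases follow by relabelling the regressors. □

**Proof of Theorem 4.2:** For $d=1$ the claim follows from Lemma 4.1. Let $d\ge2$, and take $\phi_n$ as in (D.1) with $K^{-s}=(a_nr_n)^{1/2}$. By (A.2), $K\gg N\gg k$.

The eigenvalues of $B$ lie in $[0,1]$, so Lemma D.2 gives

$$\|v-Bv\|_2^2\le\|v\|_2^2-\|Bv\|_2^2=o_p(1).\tag{D.9}$$

Take a smooth $\chi_0\ge0$ with compact support in the interior of $\Omega$ and $\int\chi_0\chi>0$. Define

$$\Psi(t)=\chi_0(t)\cos^{(s)}(Kx_1)\prod_{l=2}^d\cos(Kx_l),$$

where $\cos^{(s)}$ is the $s$th derivative of the cosine.

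Since $|\partial_2Bv|\lesssim k$, one integration by parts in $x_2$ gives $\langle Bv,\Psi\rangle=O(k/K)=o(1)$. With (D.9), this yields $\langle\partial_1^s\hat h,\Psi\rangle=o_p(1)$. On the other hand, the Riemann–Lebesgue lemma gives

$$\langle\partial_1^sh_0,\Psi\rangle\to c_2\equiv c_02^{-d}\int\chi_0\chi/w_*>0.$$

Integrating by parts $s$ times in $x_1$, we obtain

$$c_2+o_p(1)=|\langle\hat h-h_0,\partial_1^s\Psi\rangle|\lesssim K^s\|\hat h-h_0\|_2.$$

As $K^{-s}\gg a_n$, the theorem follows. □

**Proof of Corollary 4.1:** If $h_j\to h_0$ in $\mathcal O$, the densities of the sample converge almost everywhere. By Fatou's lemma, $h_0\mapsto P_{h_0}(\|\hat h-h_0\|_2>a_n)$ is lower semicontinuous for each $n$. The sets

$$\mathcal O_m=\bigcup_{n\ge m}\big\{h_0\in\mathcal O:P_{h_0}(\|\hat h-h_0\|_2>a_n)>1-1/m\big\}$$

are therefore open.

Every non-empty open subset of $\mathcal O$ contains a set $\mathcal N$ of the kind defined in Section 4, for some polynomial $h_*$ and some $\kappa>0$. By Theorem 4.2, each $\mathcal O_m$ is dense. Baire's theorem shows that $\bigcap_m\mathcal O_m$ is the required set. □

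## APPENDIX E: PROOFS FOR SECTION 5

**Proof of Theorem 5.1:** (a) Lemma 4.1 covers every estimator, and the other arguments of Appendix D use only (2.3). It therefore suffices to show that, for $h_0=h_*+\phi_n$ as in that appendix,

$$\min_{\mathcal H_n}Q_n\le Q_n(\hat h)+o_p(\eta^2),\tag{E.1}$$

where $\hat h$ is the unsieved estimator. We smooth $\hat h$ and then approximate it by a polynomial.

For a sequence $e_n\to0$ to be chosen, let $\bar h=(1-e_n)\hat h+e_nh^\circ$. Then $\|\bar h\|_{(s)}\le M-e_n\kappa/2$. Put $g=\chi_nw_*(\bar h-h_*)$. This function satisfies (D.4), and it satisfies (D.3) with $\bar h$ in place of $\hat h$. The deterministic error terms do not depend on $e_n$.

We first make $g$ vanish near the faces $x_l=0$. Let $\vartheta(y)\in[0,1]$ be a fixed smooth function of $\log y/\log n$, equal to zero for $y\le n^{-1/(4s-1)}$ and to one for $y\ge1/k$. Then $|y^a\vartheta^{(a)}(y)|\lesssim1/\log n$ for $a\ge1$. Consequently, the $a$th derivative of $\vartheta$ is $o(N^a)$ for $a\ge1$, and that of $y\vartheta'(y)$ is $o(N^a)$ for $a\ge0$. Define

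$$\vartheta_n(x)=\prod_{l=1}^d\vartheta(x_l),\qquad g_1=\partial_1\cdots\partial_d(\vartheta_nTg).$$

The difference $g_1-\vartheta_ng$ is the sum, over non-empty $\mathcal I\subseteq\{1,\dots,d\}$, of the terms

$$\prod_{l\in\mathcal I}x_l\vartheta'(x_l)\prod_{l\notin\mathcal I}\vartheta(x_l)\int_{[0,1]^{\mathcal I}}g\big((y_lx_l)_{l\in\mathcal I},(x_l)_{l\notin\mathcal I},u\big)\,dy.$$

The integral has $\|\cdot\|_{(a)}$ norm at most $\|g\|_{(a)}$. Hence $\|g_1\|_{(a)}\lesssim N^{a-s}$ for $a\le s$, and $D^\lambda g_1=\vartheta_nD^\lambda g+o(1)$ for $|\lambda|=s$.

We also have $Tg_1+Z=\vartheta_n(Tg+Z)+(1-\vartheta_n)Z$. Since $EZ(t)^2\lesssim\min_lx_l/n$, the last term has expected squared norm $O(n^{-1}k^{-2})$. Thus $g_1$ satisfies (D.4).

Next fix $\beta'\in(1/(2s+1),\beta)$ and let $b=n^{-\beta'}$. Extend all functions by zero to points with a negative coordinate. Put $Vf(t)=\int f(t-by)\varphi(y)\,dy$, where $\varphi$ is a smooth probability density with compact support in $(0,1)^{d+1}$.

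The operator $V$ is a local average, commutes with $T$, and has norm at most $1+o(1)$ on $L^2(\mu)$. It also commutes with derivatives of $g_1$, because $g_1$ vanishes near every face on which a coordinate is zero.

From $E(Z(t)-Z(t'))^2\lesssim|t-t'|/n$ we get $E\|Z-VZ\|_2^2\lesssim b/n=o(\eta^2)$. The function $h_2=h_*+Vg_1/w_*$ therefore satisfies

$$\|R_{h_2}^*\|_\mu=\|V(Tg_1+Z)+Z-VZ\|_\mu\le Q_n(\hat h)^{1/2}+o_p(\eta).$$

By (D.2), $\|h_2\|_{(s)}\le M-e_n\kappa/2+o(1)$. Also $\partial_uh_2=\partial_uh_*+o(1)$. The difference $h_2-h_0$ is $O(N^{-s})$, and for large $n$ it vanishes where $\bar u\le1/(2k)$.

Since $w_*$ is now infinitely differentiable, $\|h_2\|_{(s+m)}\lesssim b^{-m}$ for each $m$. Applying (T4) with a large $m$ gives a polynomial $P$ of degree at most $J_n$ with

$$\|P-h_2\|_{(s)}\lesssim(bJ_n)^{-m}\lesssim1/n.$$

If $e_n\to0$ slowly enough, then $P\in\mathcal H_n$. Lemma 2.2(b) applied to $P$ now gives (E.1).

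(b) Consider the continuous seminorms $h\mapsto\sqrt n\inf_P\|h-P\|_2$, where $P$ ranges over polynomials of degree at most $J_n$ in each variable. Under (5.1) they are pointwise bounded on $\mathcal H$, which contains a $\|\cdot\|_{(s)}$-ball. By the uniform boundedness principle they are uniformly bounded on $\|\cdot\|_{(s)}$-bounded sets.

Apply this to $h=J_n^{-s}\cos(4\pi J_nx_1)$. For fixed $z$, the polynomial $P(\cdot,z)$ does not change sign on at least half of the $2J_n$ periods of the cosine. Hence $\|h-P\|_2\gtrsim J_n^{-s}$, and so $\sqrt nJ_n^{-s}\lesssim1$. □

**Proof of Theorem 5.2:** Let $\rho=(J^d\log n/n)^{1/2}$, so that $\rho J^s\le c^{s+d/2}$. Divide $[0,1]^d$ into cubes $\Delta$ of side $1/J$. For each cube and each grid value $u$, define

$$\Gamma_{\Delta u}(a)=\sum_{i:X_i\in\Delta}\big(1\{Y_i\le h_0(X_i,u)+a\chi_\Delta(X_i)\}-u\big).$$

This function is non-decreasing in $a$, and almost surely its jumps have size one. Its variance is $O(nJ^{-d})$. For $0<a\le\varepsilon/J$, both $E\Gamma_{\Delta u}(a)$ and $-E\Gamma_{\Delta u}(-a)$ are $\gtrsim anJ^{-d}$.

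Note that $\rho nJ^{-d}=(nJ^{-d}\log n)^{1/2}$, which exceeds $J^s$ for large $n$, and that $\rho=o(1/J)$. Bernstein's inequality and a union bound give a constant $C_1$, not depending on $c$, such that with probability tending to one,

$$\Gamma_{\Delta u}(C_1\rho)\ge J^s\quad\text{and}\quad\Gamma_{\Delta u}(-C_1\rho)\le-J^s\qquad\text{for all }\Delta,u.\tag{E.2}$$

On this event we can choose $|a_{\Delta u}|\le C_1\rho$ with $|\Gamma_{\Delta u}(a_{\Delta u})|\le1$. Take a smooth $\varphi$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$, and set

$$h^\dagger(x,u)=h_0(x,u)+\sum_{\Delta,u'}a_{\Delta u'}\chi_\Delta(x)\varphi(J(u-u')).$$

Then $\|h^\dagger-h_0\|_{(s)}\lesssim C_1\rho J^s$, so $h^\dagger\in\mathcal H$ if $c$ is small. At every grid point, $|W_{h^\dagger,n}|\le J^d/n$.

The grid has at most $J^{d+1}$ points, and $Q_n(\check h)\le Q_n(h^\dagger)$. Hence $|W_{\check h,n}|\le J^{(3d+1)/2}/n$ at each grid point. Inclusion–exclusion over the vertices of $\Delta$ gives

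$$\Big|\sum_{i:X_i\in\Delta}\big(1\{Y_i\le\check h(X_i,u)\}-u\big)\Big|\le2^dJ^{(3d+1)/2}=o(J^s).$$

Let $\delta=\check h-h_0$. By (E.2), $\delta$ can neither exceed $C_1\rho$ throughout $\Delta\times\{u\}$ nor lie below $-C_1\rho$ throughout it. By continuity, each such set contains a point at which $|\delta|\le C_1\rho$.

Every point of $\Omega$ is within $O(1/J)$ of one of these points. Using (T1),

$$\|\delta\|_\infty\le C_1\rho+O(J^{-1})\|\delta\|_\infty^{1-1/s}.$$

It follows that $\|\delta\|_\infty\lesssim\rho+J^{-s}\lesssim(\log n/n)^{s/(2s+d)}$. □
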